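# Price of Anarchy of Innovation Diffusion with Heterogeneous Payoffs or a Bilingual Option

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard model of innovation diffusion, two neighbors each earn $\alpha$ if both use the innovation, $\beta$ if both keep the status quo, and $\gamma$ otherwise. Chen and Wu proved the tight bound $\alpha(\alpha+\beta-2\gamma)/(\alpha\beta-\gamma^2)$ on the Price of Anarchy (PoA) of this game. They asked what happens when payoffs vary between edges, and when players may adopt both behaviors at a cost. We give tight answers to both questions.

Let every edge have its own payoffs, common to its two endpoints, with Chen–Wu bound at most $P$. Then the worst-case PoA is exactly $(4P^2-1)/(4P-1)$ for $P\ge2$ and $15P/(16-P)$ for $1<P\le 2$. Heterogeneity therefore breaks the bound $P$, but by less than $1/4$. We also determine the worst case for every number $q$ of behaviors, with one mismatch payoff per edge. For fixed $q\geq3$ it grows like $qP/2$. Finally, for two behaviors with uniform payoffs, we find the worst-case PoA in closed form when adopting both costs at most $r$ per neighbor. All upper bounds hold for correlated equilibria and are tight for pure ones.

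**Keywords:** Price of Anarchy, Innovation Diffusion, Heterogeneous Payoffs, Bilingual Game

## 1 Introduction

The value of a technology often depends on who else uses it, so a population can remain with an inferior product or split between incompatible ones. Granovetter [8] described such processes by thresholds. Ellison [6] and Morris [12] studied them as coordination games between neighbors.

Chen and Wu [4] measured the resulting loss of welfare. When all edges carry the same payoffs $\alpha\ge\beta\ge\gamma\ge0$, with $\beta>0$, they proved for pure Nash equilibria (NEs) that

$$PoA\le \frac{\alpha(\alpha+\beta-2\gamma)}{\alpha\beta-\gamma^2}. \tag{1}$$

This bound is tight in their model. Earlier, Davis et al. [5] had placed one arbitrary symmetric game on all edges of a graph and related the PoA to the correlated equilibria of that game; see also [11]. Both analyses concern a single payoff matrix.

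Other work lets the edges differ. If edges have weights but value all behaviors equally, the PoA is at most the number of behaviors [1, 7], and Kleer and Schäfer [10] refine this in terms of the topology. With arbitrary edge matrices the PoA is unbounded, which led Rahn and Schäfer [15] to study coalitions. These papers allow features that we do not consider, such as individual preferences, but they give no analogue of (1).

We address the two questions with which [4] closes:

- What replaces (1) when each edge has its own payoffs?
- What replaces (1) when a player can pay to adopt both behaviors, as in the bilingual model of Immorlica et al. [9]?

For the first question, we allow $q\ge 2$ behaviors and one mismatch payoff per edge. Edges may even disagree about which behavior is best. We characterize the worst-case PoA for every set of such edge matrices, and (1) is the case of a single $2\times2$ matrix. Our Main Theorem solves this characterization for the set of all matrices whose own bound is at most $P$. The answer is determined by one scalar equation, which we solve in closed form for $q=2$ and for $P\ge3q$. With two behaviors, heterogeneity adds less than $1/4$ to the bound. With $q\ge3$ behaviors, it multiplies the bound by a factor that tends to $q/2$ as $P\to\infty$.

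For the second question, we keep two behaviors and uniform payoffs, and we find the exact worst-case PoA as a function of the cost per neighbor.

Proving PoA bounds by linear programming duality is due to Nadav and Roughgarden [14] and Bilò [3]. Our deviation rules are the usual dual variables of correlated equilibrium, as in Myerson [13]. Passing between networks and distributions on pairs of strategies follows the viewpoint of [5, 11], in which the uniform bilingual game is a finite linear program. Our contributions are the treatment of heterogeneous edges and the exact solutions.

## 2 Game Setting

The players are the vertices of a finite simple graph $G=(V,E)$ with $E\ne\emptyset$.

**Heterogeneous payoffs.** Each player chooses a behavior in $S=\{1,\dots,q\}$, where $q\ge2$. We write $m=q-1$. An *edge type* is a $q\times q$ matrix $M$ with

$$M(k,k)=\alpha_k>0,\qquad M(k,l)=\gamma\quad(k\ne l),\qquad 0\le\gamma\le\min_k\alpha_k .$$

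Every edge $ij$ has its own type $M_{ij}$. For a profile $\mathbf s$, let

$$u_i(\mathbf s)=\sum_{j:\,ij\in E}M_{ij}(s_i,s_j),\qquad SW(\mathbf s)=\sum_i u_i(\mathbf s),\qquad OPT=\max_{\mathbf s}SW(\mathbf s).$$

For a nonempty set $\mathcal T$ of types, $PoA(\mathcal T)$ is the supremum of $OPT/SW(\mathbf s)$ over all games with types in $\mathcal T$ and all their pure NEs $\mathbf s$.

The maximin value of a type is

$$\operatorname{val}(M)=\max_x\min_l\sum_kx_kM(k,l)=\gamma+\Big(\sum_k\frac1{\alpha_k-\gamma}\Big)^{-1},$$

where $x$ ranges over probability vectors. The maximum is attained with $x_k$ proportional to $1/(\alpha_k-\gamma)$, and the value is $\gamma$ if some $\alpha_k=\gamma$. Define

$$p(M)=\frac{\max_k\alpha_k}{\operatorname{val}(M)},\qquad \mathcal T_P=\{M: p(M)\le P\}.$$

For $q=2$ we call the behaviors $A$ and $B$ and write a type as $(\alpha,\beta,\gamma)$. If $\alpha\ge\beta$, then $p(M)$ is the right side of (1).

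**The bilingual game.** Here all edges have the same payoffs $\alpha\ge\beta>\gamma\ge0$, and there is a third strategy $X$, which adopts both behaviors. Each edge uses the best behavior that its endpoints share, and pays $\gamma$ if they share none. Player $i$ pays a cost $c_i$ for playing $X$, where $0\le c_i\le r\deg(i)$ for a given $r>0$. Costs are deducted from utilities and hence from welfare. As in [9], a common cost $c$ on a $\Delta$-regular graph corresponds to $r=c/\Delta$.

**Correlated equilibria.** A random profile $\mathbf s$ is a *correlated equilibrium* (CE) [2] if, for all players $i$ and strategies $k,k'$,

$$\mathbb E\big[\mathbf 1_{s_i=k}\,\big(u_i(\mathbf s)-u_i(k',\mathbf s_{-i})\big)\big]\ge0 .$$

Pure and mixed NEs are CEs.

## 3 Upper Bounds for Price of Anarchy

We bound the welfare edge by edge, after replacing each utility by a combination of deviation payoffs.

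**Definition 1.** A *rule* is a square matrix $\Lambda$, indexed by strategies, whose rows sum to $1$ and whose off-diagonal entries are nonnegative. It is *stochastic* if its diagonal is also nonnegative.

**Lemma 1.** *For every CE, player $i$ and rule $\Lambda$,*

$$\mathbb E\,u_i(\mathbf s)\ge\mathbb E\sum_{k'}\Lambda(s_i,k')\,u_i(k',\mathbf s_{-i}).$$

*Proof.* Multiply the CE inequality for each pair $k\ne k'$ by $\Lambda(k,k')$ and add. ∎

### 3.1 Heterogeneous Payoffs

**Definition 2.** A *certificate of value $v\geq 0$* for $\mathcal T$ is a family of rules $(\Lambda^o)_{o\in S}$ such that

$$(\Lambda^oM)(k,l)+(\Lambda^{o'}M)(l,k)\ge2v\,M(o,o') \tag{2}$$

for all $M\in\mathcal T$ and $k,l,o,o'\in S$.

**Theorem 1.** *If $\mathcal T$ has a certificate of value $v$, then every CE of every game with types in $\mathcal T$ satisfies $\mathbb E\,SW\ge v\cdot OPT$.*

*Proof.* Let $\mathbf o$ be an optimal profile. Apply Lemma 1 to player $i$ with the rule $\Lambda^{o_i}$, and sum over $i$. The edge $ij$ contributes $(\Lambda^{o_i}M_{ij})(s_i,s_j)+(\Lambda^{o_j}M_{ij})(s_j,s_i)$, which is at least $2vM_{ij}(o_i,o_j)$. ∎

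*Remark 1.* For $\mathcal T=\{M\}$, let every row of every rule be a maximin vector of $M$. This certificate has value $1/p(M)$, which recovers (1).

We now fix $P>1$ and build one certificate for all of $\mathcal T_P$.

**Definition 3.** Let $z_0=\min\{1/P,1/q\}$ and $\ell=(1-z_0)/m$. For $0\le\varepsilon\le z_0$, with all suprema over $0<z\le z_0$, put

$$
\begin{aligned}
f(\varepsilon)&=\sup_z\,(z-\varepsilon)(1/z-m),\\
g(\varepsilon)&=\sup_z\,\tfrac12(z-\varepsilon)(1/z-m+1),\\
h(\varepsilon)&=\max\Big\{0,\ \sup_z\Big[2(z-\varepsilon)-\frac{\ell z}{1-mz}\Big]\Big\},\\
\Psi(\varepsilon)&=\varepsilon+f(\varepsilon)+(m-1)g(\varepsilon)+h(\varepsilon),\\
v_\varepsilon&=1-\frac{1-1/P}{1-\varepsilon}.
\end{aligned}
$$

**Lemma 2.** *The equation $\Psi(\varepsilon)=1$ has a unique solution $\varepsilon^*\in(0,z_0)$, and $\Psi>1$ on $[0,\varepsilon^*)$.*

*Proof.* The functions $f,g,h$ are finite, nonnegative suprema of affine functions on a compact interval. Hence $\Psi$ is convex and continuous. We have $f(0)=1$ and $h(0)>0$, so $\Psi(0)>1$. Also $\Psi(z_0)=z_0<1$. Both claims follow. ∎

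**Definition 4.** $F_q(P)=1/v_{\varepsilon^*}$.

Since $0<\varepsilon^*<1/P$, we have $P<F_q(P)<\infty$.

Call a type *normalized* if $\alpha_1=\max_k\alpha_k=1$. For a normalized type with $\gamma<1/P$, use the coordinates

$$z=\frac{1/P-\gamma}{1-\gamma},\qquad y_k=\frac{\alpha_k-\gamma}{1-\gamma}.$$

**Lemma 3.** *The normalized types in $\mathcal T_P$ with $\gamma<1/P$ correspond exactly to the pairs $(z,y)$ with*

$$0<z\le z_0,\qquad y\in(0,1]^q,\qquad y_1=1,\qquad \sum_k1/y_k\le1/z. \tag{3}$$

*For such a type, a rule $\Lambda$ and $\varepsilon\in[0,z_0]$, put $\bar\Lambda=(1-\varepsilon)\Lambda$. Then $(\Lambda M)(k,l)+(\Lambda M)(l,k)\ge2v_\varepsilon$ if and only if*

$$\bar\Lambda(k,l)\,y_l+\bar\Lambda(l,k)\,y_k\ge2(z-\varepsilon). \tag{4}$$

*Proof.* The map $\gamma\mapsto z$ is a bijection from $[0,1/P)$ to $(0,1/P]$. Since $\operatorname{val}(M)=\gamma+(1-\gamma)/\sum_k y_k^{-1}$, the condition $p(M)\le P$ reads $\sum_k1/y_k\le1/z$. This forces every $y_k>0$ and $z\le1/q$. The second claim follows from

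$$(\Lambda M)(k,l)=\gamma+(1-\gamma)\Lambda(k,l)\,y_l,\qquad v_\varepsilon=\gamma+(1-\gamma)\frac{z-\varepsilon}{1-\varepsilon}.\qquad∎$$

**Lemma 4.** *There is a stochastic rule $\Lambda$ such that $(\Lambda M)(k,l)+(\Lambda M)(l,k)\ge2/F_q(P)$ for all $k,l$ and all normalized $M\in\mathcal T_P$.*

*Proof.* Take $\varepsilon=\varepsilon^*$ and evaluate $f,g,h$ there. For $k,l\ge2$ with $k\neq l$, set

$$\bar\Lambda(1,1)=z_0-\varepsilon,\quad \bar\Lambda(1,k)=\ell,\quad \bar\Lambda(k,1)=h,\quad \bar\Lambda(k,k)=f,\quad \bar\Lambda(k,l)=g.$$

These entries are nonnegative and each row sums to $1-\varepsilon$. So $\Lambda=\bar\Lambda/(1-\varepsilon)$ is a stochastic rule.

If $\gamma\ge1/P$, every entry of $\Lambda M$ is at least $1/P>1/F_q(P)$. Otherwise we check (4). Since each $1/y_j\ge1$, condition (3) gives

$$y_k\ge\frac{z}{1-mz},\qquad y_k+y_l\ge\frac4{1/y_k+1/y_l}\ge\frac4{1/z-m+1}.$$

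Thus (4) holds at $(1,1)$ because $z\le z_0$. It holds at $(k,k)$, $(k,l)$ and $(1,k)$ by the definitions of $f$, $g$ and $h$, respectively. ∎

It remains to handle edges whose best behavior is not the one they use in the optimum.

**Theorem 2 (Main Theorem).** *Let $q\ge2$ and $P>1$. If every edge type satisfies $p(M_{ij})\le P$, then every CE, and in particular every NE, satisfies*

$$\frac{OPT}{\mathbb E\,SW}\le F_q(P).$$

*Proof.* Let $\Lambda^o$ be the rule of Lemma 4 with behaviors $1$ and $o$ interchanged. By Theorem 1, it suffices to verify (2) with $v=1/F_q(P)$ for each $M\in\mathcal T_P$.

If $o\ne o'$, then $M(o,o')=\gamma$. Both terms on the left of (2) are at least $\gamma$, because the rules are stochastic.

If $o=o'$, define the type $M'(k,l)=\min\{M(k,l)/\alpha_o,\,1\}$. Its largest entry is $M'(o,o)=1$. Entrywise $M'\ge M/\max_k\alpha_k$, so $\operatorname{val}(M')\ge1/P$ and $M'\in\mathcal T_P$. Lemma 4 therefore applies to $M'$ and $\Lambda^o$. Since $M\ge\alpha_oM'$ entrywise and $\Lambda^o$ is stochastic, (2) follows. ∎

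Section 4 shows that $F_q(P)$ is optimal for all $q$ and $P$. We first evaluate it.

**Corollary 1.** *For two behaviors,*

$$F_2(P)=\begin{cases}\dfrac{15P}{16-P}, & 1<P\le2,\\[2ex] \dfrac{4P^2-1}{4P-1}, & P\ge2.\end{cases}$$

*In particular $F_2(P)<P+\frac14$, and $F_2(P)-P\to\frac14$ as $P\to\infty$.*

*Proof.* Put $\varepsilon=z_0^2/4$. The expression defining $f$ is $1+\varepsilon-z-\varepsilon/z$. It is largest at $z=z_0/2$, so $f=1+\varepsilon-z_0$. The expression defining $h$ has derivative $2-(1-z_0)/(1-z)^2\ge0$, because $z\le z_0\le\frac12$. So $h=z_0-2\varepsilon$, and $\Psi(\varepsilon)=1$. Hence

$$1-\frac1{F_2(P)}=\frac{1-1/P}{1-z_0^2/4},$$

which gives the formula. The difference $F_2(P)-P$ is $P(P-1)/(16-P)\le\frac17$ in the first range and $(P-1)/(4P-1)$ in the second. ∎

**Corollary 2.** *Let $q\ge3$, $P\ge3q$ and $R=P-q+1$. Then*

$$F_q(P)=1+\frac{q(q-1)R(R+1)}{2\big((q-1)R+1\big)}.$$

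*In particular $F_q(P)/P\to q/2$ as $P\to\infty$.*

*Proof.* Call the right side $Q$. Then $qR/2\le Q-1\le2mR$. Moreover,

$$qR^2/2\ge P(P-1). \tag{5}$$

Indeed, $R^2/(P(P-1))$ increases with $P$, and at $P=3q$ inequality (5) reads $4q^2-14q+7\ge0$.

Put $t=(1-1/P)/(Q-1)$ and $\varepsilon=1/P-t$, so that $v_\varepsilon=1/Q$. By (5) we have $t\le R/P^2$, that is, $\varepsilon\ge m/P^2$. On $0<z\le z_0=1/P$, the expressions defining $f,g,h$ have derivatives

$$\frac{\varepsilon}{z^2}-m,\qquad \frac12\Big(\frac\varepsilon{z^2}-m+1\Big),\qquad 2-\frac{\ell}{(1-mz)^2}\ge2-\frac{P(P-1)}{mR^2}.$$

All three are nonnegative, so the suprema are attained at $z_0$:

$$f=tR,\qquad g=\frac{t(R+1)}2,\qquad h=2t-\frac{1-1/P}{mR}.$$

The last expression is nonnegative because $Q-1\le2mR$. Adding,

$$\Psi(\varepsilon)=1+\frac{tq(R+1)}2-\Big(1-\frac1P\Big)\frac{mR+1}{mR}=1.\qquad∎$$

### 3.2 The Bilingual Option

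Put $a=\alpha-\gamma$, $b=\beta-\gamma$ and $\delta=a-b$. When $c_i=r\deg(i)$, the payoff per edge is $\gamma$ plus the corresponding entry of

$$N=\begin{pmatrix}a&0&a\\0&b&b\\a-r&b-r&a-r\end{pmatrix}.$$

Rows give the player's strategy and columns the neighbor's, in the order $A,B,X$.

**Definition 5.** Let

$$r_1=\frac{ab\delta}{a^2+b\delta},\qquad r_2=\frac{ab}{a+b},$$

so that $0\le r_1<r_2<b$. For $0<r\le r_2$, let

$$K=ar^2+b^2r+a\delta(b-r),\qquad D_1(r)=\frac{r^2(ar+2b^2-ab)}{K},\qquad D_2(r)=r-\frac{b\delta}{a+b}.$$

For $r>0$, define

$$D(r)=\begin{cases}\max\{0,D_1(r)\},& r\le r_1,\\ D_2(r),& r_1\le r\le r_2,\\ b^2/(a+b),& r\ge r_2.\end{cases}$$

**Lemma 5.** *For $0<r\le r_2$ we have $D=\max\{0,D_1,D_2\}\le rb/a$.*

*Proof.* Expanding gives

$$(a+b)K\,(D_1-D_2)=\delta(b-r)(a^2+b\delta)(r_1-r).$$

Together with $r_1\ge b\delta/(a+b)$, this proves the equality. Next, $D_2/r$ is nondecreasing and equals $b/a$ at $r_2$. Finally,

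$$aK\Big(\frac ba-\frac{D_1}r\Big)=\delta\,(ab^2-ar^2-b^2r).$$

The last factor decreases in $r$ and equals $a^2b^3/(a+b)^2>0$ at $r_2$. ∎

**Theorem 3.** *In the bilingual game with $\alpha\ge\beta>\gamma\ge0$, $r>0$ and $0\le c_i\le r\deg(i)$, every CE satisfies*

$$\frac{OPT}{\mathbb E\,SW}\le\frac{\alpha}{\beta-D(r)}.$$

*Proof.* We have $OPT=2\alpha|E|$. Also $u_i(k,\mathbf s_{-i})\ge\sum_{j:\,ij\in E}(\gamma+N(k,s_j))$, with equality for $k\ne X$. By Lemma 1, it suffices to find a rule $\Lambda$ whose $X$-column is nonnegative and which satisfies

$$(\Lambda N)(k,l)+(\Lambda N)(l,k)\ge2(b-D)\qquad\text{for all }k,l. \tag{6}$$

For $r\ge r_2$, let every row of $\Lambda$ be $(b,a,0)/(a+b)$. Every entry of $\Lambda N$ is then at least $ab/(a+b)=b-D$.

For $r<r_2$, put

$$\mu=\frac Dr,\qquad \lambda=\frac{2b-\mu(a+r)}{b-r},\qquad \eta=\min\Big\{1,\frac{\mu(\delta+r)}r\Big\}.$$

Lemma 5 gives $0\le\mu\le b/a$, so $\lambda\ge0$ and $0\le\eta\le1$. Take

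$$\Lambda=\begin{pmatrix}1-\lambda&0&\lambda\\0&1-\mu&\mu\\0&1-\eta&\eta\end{pmatrix},\qquad 
\Lambda N=\begin{pmatrix}a-\lambda r&\lambda(b-r)&a-\lambda r\\ \mu(a-r)&b-\mu r&b+\mu(\delta-r)\\ \eta(a-r)&b-\eta r&b+\eta(\delta-r)\end{pmatrix}.$$

We check (6) for the six pairs, using $D\ge D_2\ge r-\delta$.

- At $(B,B)$ and $(A,B)$, equality holds by the choice of $\mu$ and $\lambda$.
- At $(B,X)$, the condition is $\eta r\le\mu(\delta+r)$, which holds by the choice of $\eta$.
- At $(X,X)$, we have $\eta(\delta-r)\ge\min\{0,\delta-r\}\ge-D$.
- At $(A,A)$, we have $(b-r)(a-\lambda r-b+D)=(a+b)(D-D_2)\ge0$.
- At $(A,X)$ with $\eta=1$, both $a-\lambda r$ and $a-r$ are at least $b-D$. With $\eta<1$, substitution gives
$$r^2(b-r)\big[a-\lambda r+\eta(a-r)-2(b-D)\big]=K(D-D_1)\ge0.\qquad∎$$

*Remark 2.* For $r\ge r_2$ the bound equals (1). For $r<r_2$ it is strictly smaller, since $D\le rb/a<b^2/(a+b)$. It equals $\alpha/\beta$, the ratio of the all-$B$ equilibrium, exactly when $r\le b(a-2b)/a$.

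## 4 Tightness of the PoA Upper Bounds

**Proposition 1.** *The bounds of Section 3 are tight for pure NEs:*

1. *For every nonempty set $\mathcal T$ of types, $1/PoA(\mathcal T)$ is the largest value of a certificate for $\mathcal T$, where $1/\infty=0$.*
2. *For all $q\ge2$ and $P>1$, $PoA(\mathcal T_P)=F_q(P)$.*
3. *For all $\alpha\ge\beta>\gamma\ge0$ and $r>0$, the bound of Theorem 3 is the supremum of $OPT/SW$ over pure NEs on regular graphs with $c_i=r\deg(i)$.*

We first show how to turn prescribed edge frequencies into a graph.

**Lemma 6.** *Take finite sets of classes $c$ and labels $M$. Let $w(M,c,c')=w(M,c',c)\ge0$ be rational weights with $\pi_c=\sum_{M,c'}w(M,c,c')>0$ for all $c$. Then there is a simple regular graph with labeled edges in which class $c$ has size proportional to $\pi_c$, and every vertex of class $c$ has exactly a fraction $w(M,c,c')/\pi_c$ of its edges labeled $M$ and leading to class $c'$.*

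*Proof.* Scale the weights to integers and let $\Delta=2\prod_c\pi_c$. Take $\pi_c$ vertices of class $c$, and give each of them $\Delta w(M,c,c')/\pi_c$ half-edges tagged $(M,c,c')$. This tag occurs $\Delta w(M,c,c')$ times in total, a number that is even and symmetric in $c,c'$. So we can pair the half-edges tagged $(M,c,c')$ with those tagged $(M,c',c)$. The result is a multigraph with the required counts.

A standard covering construction removes loops and parallel edges. Orient the edges $e_1,\dots,e_n$, and replace each vertex $x$ by copies $(x,i)$ for $i\in\mathbb Z_{2n+1}$. For $e_j=(x,y)$, join $(x,i)$ to $(y,i+j)$ for every $i$, keeping the label. The residues $\pm1,\dots,\pm n$ are distinct and nonzero, so the new graph is simple. The counts at each vertex are unchanged. ∎

*Proof of Proposition 1(1).* Let $v=1/PoA(\mathcal T)$. By Theorem 1, no certificate has a larger value. We show that one of value $v$ exists.

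Suppose first that some behavior $k$ has $\alpha_k=\gamma$ in every type. Both endpoints of a single edge playing $k$ is an NE, so $\gamma\ge v\max_l\alpha_l$ in every type. Identity rules then form a certificate of value $v$.

Otherwise, choose for each $k$ a type $M_k\in\mathcal T$ with $\alpha_k>\gamma$. Inequality (2) for $M_k$, with $l=k$ and $o'=o$, bounds $\Lambda^o(k,k)$ from below. It therefore bounds the whole of row $k$. So the certificates of value $v$ for $\{M_1,\dots,M_q\}$ form a compact set. By the finite intersection property, it suffices to find a certificate of value $v$ for each finite $\mathcal T'\subseteq\mathcal T$ containing these types.

For $\mathcal T'$, condition (2) is a finite linear system in the nonnegative off-diagonal entries of the rules, because

$$(\Lambda^oM)(k,l)=M(k,l)+\sum_{k'\ne k}\Lambda^o(k,k')\big(M(k',l)-M(k,l)\big).$$

Index its inequalities by $M$ and by the classes $c=(k,o)$ and $c'=(l,o')$. If the system is infeasible, Farkas' lemma gives weights $w(M,c,c')\ge0$, which we may symmetrize in $c,c'$, such that

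$$\sum_{M,c'}w(M,c,c')\big(M(k',l)-M(k,l)\big)\le0\qquad\text{for all }c=(k,o)\text{ and }k'\ne k, \tag{7}$$

$$\sum_{M,c,c'}w(M,c,c')\big(M(k,l)-vM(o,o')\big)<0. \tag{8}$$

Add a small positive amount to $w(M_k,c,c)$ for every $c=(k,o)$. This preserves (8), makes (7) strict, and makes every $\pi_c$ positive. We may then perturb $w$ to be rational and apply Lemma 6.

Let $\mathbf s$ and $\mathbf o$ assign to each vertex the first and second coordinates of its class. By (7), $\mathbf s$ is an NE. By (8), $SW(\mathbf s)<v\,SW(\mathbf o)\le v\cdot OPT$. This contradicts the definition of $v$. ∎

*Proof of Proposition 1(2).* Suppose $PoA(\mathcal T_P)<F_q(P)$. By part 1 and the continuity of $v_\varepsilon$, there is a certificate of value $v_\varepsilon$ for some $\varepsilon\in(0,\varepsilon^*)$. By Lemma 3, $\bar\Lambda=(1-\varepsilon)\Lambda^1$ satisfies (4) for all $(z,y)$ in (3).

These conditions are linear in $\bar\Lambda$ and invariant under permutations of $2,\dots,q$. After averaging, we may therefore assume that for $k,l\ge2$ with $k\ne l$,

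$$\bar\Lambda(1,k)=\ell',\qquad\bar\Lambda(k,1)=h',\qquad\bar\Lambda(k,k)=f',\qquad\bar\Lambda(k,l)=g'.$$

We test (4) on three families of pairs satisfying (3). Unspecified coordinates of $y$ equal $1$.

- Take $z=z_0$. The pair $(1,1)$ gives $\bar\Lambda(1,1)\ge z_0-\varepsilon$, so $\ell'\le\ell$.
- Take any $z\in(0,z_0]$ and $y_2=z/(1-mz)$. The pair $(2,2)$ gives $f'\ge f(\varepsilon)$. The pair $(1,2)$, together with $\ell'\le\ell$ and $h'\ge0$, gives $h'\ge h(\varepsilon)$.
- If $q\ge3$, take any $z\in(0,z_0]$ and $y_2=y_3=2/(1/z-m+1)$. The pair $(2,3)$ gives $g'\ge g(\varepsilon)$.

Row $2$ of $\bar\Lambda$ sums to $1-\varepsilon$, so $\Psi(\varepsilon)\le1$. This contradicts Lemma 2. ∎

*Proof of Proposition 1(3).* If $D=0$, the all-$B$ equilibrium attains the bound. Otherwise we use Lemma 6 with one label and with strategies as classes. The resulting profile is an NE if, for each class $k$, strategy $k$ maximizes the *score* $\sum_lN(k',l)w_{kl}$ over $k'\in\{A,B,X\}$. Its welfare divided by $2|E|$ is $\gamma$ plus the $w$-average of $N$. We list scores in the order $A,B,X$.

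*Case $r>r_1$.* Put $\rho=\min\{r,r_2\}$ and use only the classes $A$ and $B$, with

$$w_{AA}=b-\rho,\qquad w_{AB}=\rho,\qquad w_{BB}=a-\rho.$$

The scores of classes $A$ and $B$ are, respectively,

$$\big(a(b-\rho),\ b\rho,\ a(b-\rho)-b(r-\rho)\big)\quad\text{and}\quad\big(a\rho,\ b(a-\rho),\ b(a-\rho)-a(r-\rho)\big).$$

Since $\rho\le r_2$ and $\rho\le r$, both classes play best responses. The average of $N$ is $2ab/(a+b)-\rho=b-D(r)$.

*Case $r\le r_1$.* Here $\delta>0$ and $r<b\delta/a<\delta$. Take $w_{AA}=w_{XX}=0$ and

$$
\begin{aligned}
w_{AB}&=r^3,& w_{AX}&=r^2(b-r),\\
w_{BX}&=r(a-r)(b-r),& w_{BB}&=(a-r)\big(r^2+(\delta-r)(b-r)\big).
\end{aligned}
$$

Then $\pi_A=br^2$, $\pi_X=ar(b-r)$ and $\pi_B=(aw_{AB}+\delta w_{BX})/r$. These add up to $K$.

- Class $A$ has scores $r^2\big(a(b-r),\,b^2,\,a(b-r)\big)$. So $A$ is a best response, since $r<b\delta/a$.
- Class $X$ has scores $r(b-r)\big(ar,\,b(a-r),\,b(a-r)\big)$. So $X$ ties with $B$ and strictly beats $A$, since $r<r_2$.
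- In class $B$, the score of $B$ minus that of $X$ is $r\pi_B-aw_{AB}-\delta w_{BX}=0$. The score of $B$ minus that of $A$ is $(ab/r-a-b)w_{AB}+(b\delta/r-a)w_{BX}>0$.

The weighted sum of $N$ is

$$ar^2(b-r)+b(\pi_B-r^3)+br(a-r)(b-r)=bK-r^2(ar+2b^2-ab),$$

so its average is $b-D_1(r)$.

In both cases, add a small positive amount to $w_{kk}$ for each class in use. This makes every best response strict. Indeed, $A$ and $B$ are the unique best responses to themselves, and in the second case $X$ beats $B$ against $X$ because $r<\delta$. A rational perturbation and Lemma 6 now give NEs whose ratios approach $\alpha/(\beta-D(r))$. ∎

We close with two small instances that attain the bounds.

**Example 1.** Let $P\ge2$, and let four players on a cycle play $A,A,B,B$. Assign types as follows.

| Edge | $(\alpha,\beta,\gamma)$ | $p(M)$ |
|---|---|---|
| $AA$ | $(2,\ 2,\ 0)$ | $2$ |
| both $AB$ edges | $(2P-2,\ 2,\ 0)$ | $P$ |
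| $BB$ | $((2P-1)^2,\ 4P-3,\ 2P-1)$ | $P$ |

Each $A$-player earns $2$ with either behavior, and each $B$-player earns $4P-3$ with either behavior. The profile is thus an NE, with $SW=2(4P-1)$ and $OPT=2(4P^2-1)$. So $F_2(P)$ is attained even when $\alpha\ge\beta$ on every edge. For $P=2$, formula (1) gives $2$ for each edge, while the network has ratio $15/7$.

For $1<P<2$, start from the instance for $P=2$ and add $\kappa\alpha$ to every entry of each type, where $1-1/P=1/(2+2\kappa)$. This preserves the NE, gives $p(M)=P$ on every edge, and attains $15P/(16-P)$.

**Example 2.** In the bilingual game, take $(\alpha,\beta,\gamma)=(3,2,1)$ and $r=1/2$. Theorem 3 gives $18/11$, whereas (1) gives $9/5$. Take a triangle of $A$-players and a $K_{3,3}$ of $B$-players, and join each $A$-player to her own two $B$-players. The graph is $4$-regular, so $X$ costs $2$. The strategies $A,B,X$ yield $8,6,8$ to an $A$-player and $6,7,7$ to a $B$-player. This is an NE with $OPT/SW=108/66=18/11$.

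## 5 Conclusion

We have given tight PoA bounds for both extensions proposed by Chen and Wu. With two behaviors, heterogeneous edges raise their bound by less than $1/4$, and a four-cycle is a worst case. With $q\ge3$ behaviors, the increase approaches a factor of $q/2$ for large $P$. Under uniform payoffs, a bilingual option lowers the worst-case PoA exactly when the bound $r$ on its cost per neighbor is below $(\alpha-\gamma)(\beta-\gamma)/(\alpha+\beta-2\gamma)$.

We treated the two extensions separately, and the exact dependence on the bilingual cost under heterogeneous payoffs remains open. So does the analogue of $F_q$ when the mismatch payoff depends on the pair of behaviors.
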